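\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Efficient vectors that survive the deletion of alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When alternatives are withdrawn from a decision problem, a vector that was efficient for the reciprocal matrix of pair-wise comparisons may cease to be so, and recomputing it may change the ranking. We determine how far this can be avoided for a single $n$-by-$n$ reciprocal matrix. We show that 1) there is always one vector, found by linear programming, that stays efficient after the deletion of any set of fewer than $n/3$ alternatives, while for each $n\geq3$ there is a matrix for which not even a ranking can be kept if up to $\lceil n/3\rceil$ may be deleted; 2) if at least $\alpha n$ alternatives remain, with $\alpha>1/2$, then a list of at most $(2\alpha-1)^{-2}$ vectors, fixed before the deletion, always contains one that is efficient for what remains; and 3) for fixed $0<\alpha<1/2$, the worst-case length of a shortest such list is $\exp((\log n)^{1/2+o(1)})$, whether it lists vectors or only rankings. The lower bounds use only consistent submatrices, so they apply to every weighting method that is exact on consistent matrices.
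\end{abstract}

\section{Introduction}

In the Analytic Hierarchy Process (AHP) of Saaty \cite{Saaty}, $n$ alternatives are compared two at a time. The ratios obtained are recorded in a positive matrix $A=[a_{ij}]$ with
\[
a_{ij}a_{ji}=1,\qquad 1\leq i,j\leq n.
\]
Such a matrix is called \emph{reciprocal}, and $\mathcal{PC}_n$ is the set of all of them. If $a_{ij}=w_i/w_j$ for some positive vector $w$, then $A$ is \emph{consistent} and $w$ is the obvious vector of priorities. In general, the least that one asks of a priority vector $w$ is that it be \emph{efficient} \cite{BCC}: every positive $v$ with $|a_{ij}-v_i/v_j|\leq|a_{ij}-w_i/w_j|$ for all $i,j$ is proportional to $w$. We write $\mathcal{E}(A)$ for the set of efficient vectors. A consistent matrix has only one, up to scale.

A long-standing objection to the AHP is that the ranking of two alternatives may depend on which others are present \cite{BG,Dyer}. This happens already for a single matrix, the case considered here, and efficiency itself may force the weights to change. Furtado and Johnson \cite{FJ1} proved that an efficient vector can always be \emph{extended} to a new alternative without changing the old weights. They also showed that \emph{deleting} an entry may destroy efficiency. In \cite{FJ2} they raised the question of when efficiency survives a deletion. For $n\geq4$, they proved that each efficient vector survives at least two of the $n$ single deletions, and that any two prescribed single deletions are survived by some efficient vector. Addition and deletion are studied further, in connection with rank reversal, in \cite{FJ3}.

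A decision maker, however, does not know beforehand which alternatives will be withdrawn. So we ask for weights that stay efficient whatever is deleted, provided that enough remains. To our knowledge, it was not known whether there is always a vector that survives every single deletion when $n\geq4$. The usual candidates need not do so. These include the Perron vector and all the geometric means of sets of columns, whose efficiency for $A$ was proved in \cite{FJ1} (see Examples \ref{ex1} and \ref{ex2}).

Some notation is needed to describe the answer. A \emph{menu} is a nonempty subset $K$ of $[n]=\{1,\ldots,n\}$. The corresponding principal submatrix and subvector are $A[K]$ and $w[K]$. A positive $n$-vector $w$ \emph{serves} $K$ if $w[K]\in\mathcal{E}(A[K])$. A \emph{ranking} is a linear order on $[n]$. It \emph{serves} $K$ if some $v\in\mathcal{E}(A[K])$ has $v_i\geq v_j$ whenever $i,j\in K$ and $i$ precedes $j$. Let $\nu(n,k)$ be the least $m$ such that, for each $A\in\mathcal{PC}_n$, there are $m$ vectors that together serve all menus with at least $k$ elements. Define $\rho(n,k)$ in the same way with rankings. Sorting a vector gives a ranking, so $\rho(n,k)\leq\nu(n,k)$. Since columns are efficient \cite{FJ1}, column $j$ serves every menu containing $j$. This gives $\nu(n,k)\leq n-k+1$ for integers $1\leq k\leq n$.

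Section \ref{s2} collects known tools, and Section \ref{s3} introduces the median vectors that we use. In Section \ref{s4} we prove that, for integers $n\geq3$ and $1\leq k\leq n$,
\[
\nu(n,k)=1\iff\rho(n,k)=1\iff k>\frac{2n}{3}
\]
(Theorem \ref{third}). Thus, in the worst case, keeping all the weights is no harder than keeping their order. The same vector also serves all but a proportion $(2/3+o(1))^k$ of the menus of size $k$, as $k\to\infty$, and $2/3$ is the best possible base (Theorem \ref{typical}). In Section \ref{s5} we show that
\[
\nu(n,\alpha n)\leq\frac{1}{(2\alpha-1)^2}\qquad\text{if }\frac12<\alpha\leq1,
\]
whatever $n$ is (Theorem \ref{majority}). Below one half the behavior changes again. In Sections \ref{s6} and \ref{s7} we prove that, for fixed $0<\alpha<1/2$ and large $n$,
\[
\exp\left(c_1\sqrt{\frac{\log n}{\log\log n}}\right)\leq\rho(n,\alpha n)\leq\nu(n,\alpha n)\leq\exp\left(c_2\sqrt{\log n}\right),
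\]
with $c_1,c_2>0$ depending only on $\alpha$ (Theorems \ref{upper} and \ref{lower}). The number needed then exceeds every power of $\log n$ but is less than every positive power of $n$. Section \ref{s8} has conclusions and remaining questions.

\section{Technical Background\label{s2}}

It is convenient to take logarithms. Given $A\in\mathcal{PC}_n$, put $b_{ij}=\log a_{ij}$, and identify a positive vector $w$ with $x\in\mathbb{R}^n$, $x_i=\log w_i$. The \emph{residuals}
\[
r_{ij}=r_{ij}(x)=x_i-x_j-b_{ij}
\]
satisfy $r_{ji}=-r_{ij}$. Let $G(x)$ be the digraph on $[n]$ with an edge $i\to j$ when $r_{ij}\geq0$. We keep the loops, so each vertex is its own in-neighbor and out-neighbor. We write $i\Rightarrow j$ if $r_{ij}>0$, that is, if $j\to i$ is not an edge. For $X,Y\subseteq[n]$, let $e_x(X,Y)$ be the number of edges $i\to j$ with $i\in X$ and $j\in Y$.

\begin{theorem}
\label{bcc}\cite{BCC} A vector $x$ is efficient for $A$ if and only if $G(x)$ is strongly connected.
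\end{theorem}

A \emph{split} for $x$ is a pair $(S,T)$ of nonempty subsets of $[n]$ with $i\Rightarrow j$ for all $i\in S$ and $j\in T$. The two sets are necessarily disjoint. By Theorem \ref{bcc}, applied to $A[K]$, \emph{$x$ fails to serve $K$ if and only if $K=S\cup T$ for some split $(S,T)$.}

We also use three standard facts.

\begin{theorem}
\label{es}\cite{ES} A sequence of $(t-1)^2+1$ real numbers has a weakly monotone subsequence of length $t$.
\end{theorem}

\begin{theorem}
\label{tail}(Chernoff, Hoeffding; see \cite{AS}) Let $Z$ be the number of successes in $s$ independent trials with success probability $p$. If $p\geq\lambda>0$, then $\Pr(Z<\lambda s/2)\leq e^{-\lambda s/8}$. Also, $\Pr(|Z-ps|\geq ts)\leq2e^{-2t^2s}$ for $t>0$.
\end{theorem}

\begin{theorem}
\label{levy}(L\'evy; see \cite[Section 14.1]{Mat}) Give the unit sphere of $\mathbb{R}^d$ its uniform probability measure. If a subset has measure at least $1/2$, then the points at Euclidean distance at least $t$ from it have measure at most $2e^{-dt^2/2}$.
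\end{theorem}

\section{Median vectors and splits\label{s3}}

Let $M\subseteq[n]$ be nonempty. We call $x$ a \emph{median vector for $M$} if $x[M]$ minimizes $\sum_{i,j\in M}|r_{ij}|$ and, for each $i\notin M$, the entry $x_i$ is a median of the numbers $x_j+b_{ij}$, $j\in M$. Such a vector exists and can be found by linear programming. For $M=\{j\}$ it is column $j$ of $A$, up to scale. For $M=[n]$ it is a solution of the logarithmic least absolute values method of Cook and Kress \cite{CK}.

\begin{lemma}
\label{balance}If $x$ is a median vector for $M$, there are numbers $\pi_{ij}\in[0,1]$, $i,j\in[n]$, such that $\pi_{ij}+\pi_{ji}=1$, $\pi_{ij}=1$ whenever $i\Rightarrow j$, and
\begin{equation}
\sum_{j\in M}\pi_{ij}=\sum_{j\in M}\pi_{ji}=\frac{|M|}{2}\qquad\text{for all }i\in[n].\label{bal}
\end{equation}
\end{lemma}

\begin{proof}
Zero is a subgradient of a convex function at a minimizer. So, for $i,j\in M$, there are $\sigma_{ij}=-\sigma_{ji}\in[-1,1]$, equal to the sign of $r_{ij}$ when $r_{ij}\neq0$, with $\sum_{j\in M}\sigma_{ij}=0$ for each $i\in M$. If $i\notin M$, then $x_i$ minimizes $\sum_{j\in M}|r_{ij}|$. This gives numbers $\sigma_{ij}=-\sigma_{ji}$, $j\in M$, with the same properties. For $i,j\notin M$, let $\sigma_{ij}$ be the sign of $r_{ij}$. Take $\pi_{ij}=(1+\sigma_{ij})/2$.
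\end{proof}

We will often use the consequence that $\sum_{i,j\in S}\pi_{ij}=|S|^2/2$ for every set $S$. The count in the next proof is the one that bounds the connectivity of a regular tournament \cite{Tho}.

\begin{lemma}
\label{split}If $x$ is a median vector for $M$ and $(S,T)$ is a split for $x$, then
\[
|S\cap M|+2|T\cap M|\leq|M|\quad\text{and}\quad2|S\cap M|+|T\cap M|\leq|M|.
\]
Hence $x$ serves every menu $K$ with $|K\cap M|>\frac23|M|$.
\end{lemma}

\begin{proof}
If $S\cap M\neq\emptyset$, average the first sum in (\ref{bal}) over $i\in S\cap M$ to get
\[
\frac{|M|}{2}\geq\frac{|S\cap M|}{2}+|T\cap M|.
\]
If $S\cap M=\emptyset$, this follows from (\ref{bal}) for any one $i\in S$. The second inequality follows in the same way from the second sum, with $i\in T$. Adding the two gives $|(S\cup T)\cap M|\leq\frac23|M|$.
\end{proof}

A vector may have exponentially many splits, but each can be located approximately from a few of its elements. The argument follows the container method of Kleitman and Winston \cite{KW}. Fix any $x\in\mathbb{R}^n$, a set $U\subseteq[n]$ and $0<\eta<1$. For $i_0\in[n]$ and a nonempty $F\subseteq[n]$, define
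\begin{equation}
\begin{split}
X&=\{i\in U:\ i\Rightarrow j\text{ for all }j\in F\},\\
Y&=\{j\in U:\ i_0\Rightarrow j\text{ and }e_x(\{j\},X)<\eta n\}.
\end{split}\label{XY}
\end{equation}

\begin{lemma}
\label{cont}For each split $(S,T)$ for $x$, there are $i_0\in S$ and a nonempty $F\subseteq T$, with $|F|\leq1+1/\eta$, such that $S\cap U\subseteq X$ and $T\cap U\subseteq Y$.
\end{lemma}

\begin{proof}
Take any $i_0\in S$, and start with $F$ consisting of one element of $T$. While some $j\in T$ has $e_x(\{j\},X)\geq\eta n$, add it to $F$. Each addition removes at least $\eta n$ elements from $X$, so there are at most $1/\eta$ additions. We have $S\cap U\subseteq X$ throughout, and $T\cap U\subseteq Y$ at the end.
\end{proof}

\section{Menus served by a single vector\label{s4}}

We can now say exactly how many deletions can always be tolerated.

\begin{theorem}
\label{third}Let $A\in\mathcal{PC}_n$. If $w$ minimizes $\sum_{i,j}|\log a_{ij}-\log(w_i/w_j)|$, then
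\[
w[K]\in\mathcal{E}(A[K])\qquad\text{for every }K\subseteq[n]\text{ with }|K|>\frac{2n}{3}.
\]
Moreover, for integers $n\geq3$ and $1\leq k\leq n$, the conditions $\nu(n,k)=1$, $\rho(n,k)=1$ and $k>2n/3$ are equivalent.
\end{theorem}

\begin{proof}
The first claim is Lemma \ref{split} with $M=[n]$. It remains to show that $\rho(n,k)\geq2$ if $k\leq2n/3$. Divide $[n]$ into parts $V_1,V_2,V_3$, each of size $\lfloor n/3\rfloor$ or $\lceil n/3\rceil$. With $J$ denoting a block of ones of the appropriate size, let
\begin{equation}
A=\begin{bmatrix}J&2J&\frac12J\\[2pt] \frac12J&J&2J\\[2pt] 2J&\frac12J&J\end{bmatrix}.\label{cyc}
\end{equation}
The union of two parts has at least $\lfloor2n/3\rfloor\geq k$ elements, and its submatrix is consistent. A ranking serving all three unions would put $V_1$ before $V_2$, $V_2$ before $V_3$ and $V_3$ before $V_1$, which is impossible.
\end{proof}

The two most common priority vectors may fail after one deletion, however large $n$ is.

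\begin{example}
\label{ex1}Let $n\geq4$, and let all entries of $A$ be $1$ except for $a_{1n}=1/a_{n1}>1$. Only constant vectors are efficient for $A[\{1,\ldots,n-1\}]$. Row $1$ of $A$ is at least row $2$, and is larger in the last position. So both the Perron vector and the geometric mean of all columns have $w_1>w_2$, and neither survives the deletion of alternative $n$.
\end{example}

Choosing among the $2^n-1$ geometric means of \cite{FJ1} is not enough either.

\begin{example}
\label{ex2}Let
\[
A=\begin{bmatrix}1&1&\frac12&8\\[2pt] 1&1&2&\frac14\\[2pt] 2&\frac12&1&1\\[2pt] \frac18&4&1&1\end{bmatrix}.
\]
The digraph of the vector of ones contains the cycles $1321$, $1241$, $1341$ and $2432$, so this vector survives every single deletion. No geometric mean of a nonempty set $L$ of columns does.

Indeed, if $L=\{l\}$, delete alternative $l$. For $l=1,2,3,4$, vertex $3,4,2,1$, respectively, then receives no edge from the other two. Suppose that $|L|\geq2$, and put $t_{ijl}=\log_2(a_{ij}a_{jl}a_{li})$. The residual $r_{ij}$ is a nonzero multiple of $\sum_{l\in L}t_{ijl}$. The numbers $t_{123}=2$, $t_{124}=-5$, $t_{134}=-4$ and $t_{234}=3$ have distinct nonzero moduli. So, for $i\neq j$, we have $r_{ij}=0$ only if $L=\{i,j\}$. Hence some $i$ has three nonzero residuals $r_{ij}$. Two of them have the same sign, and this gives a split with three elements.
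\end{example}

Below the threshold of Theorem \ref{third}, the same vector still serves nearly all menus of any large size. No ranking has a better worst-case exponential rate.

\begin{theorem}
\label{typical}Let $A$ and $w$ be as in Theorem \ref{third}, and let $4\leq k\leq n$. The proportion of the menus of size $k$ that $w$ does not serve is at most
\[
\left(\frac23\right)^k\left(\frac{3k}{2}\right)^{2+\sqrt k}e^{4\sqrt k}.
\]
For the matrix (\ref{cyc}), with $k$ fixed and $n\to\infty$ through multiples of $3$, every ranking fails to serve a proportion at least $\frac14\left(\frac23\right)^k-o(1)$ of these menus.
\end{theorem}

\begin{proof}
Take $\pi_{ij}$ from Lemma \ref{balance} with $M=[n]$, and let $U=[n]$ and $\eta=1/\sqrt k$. We first show that the sets (\ref{XY}) always satisfy
\begin{equation}
|X\cup Y|\leq\tfrac23(1+4\eta)n.\label{size}
\end{equation}
By (\ref{bal}), $|X|,|Y|\leq n/2$. So we may assume that $|X|\geq n/6$ and that $Y'=Y\setminus X$ is nonempty. Each $j\in Y'$ has $\sum_{i\in X}\pi_{ij}\geq|X|-\eta n$. Averaging the column sums of $[\pi_{ij}]$ over $Y'$, and the row sums over $X$, we get
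\[
\frac n2\geq\frac{|Y'|}{2}+|X|-\eta n\quad\text{and}\quad\frac n2\geq\frac{|X|}{2}+|Y'|-\eta n\frac{|Y'|}{|X|}.
\]
Since $|Y'|/|X|\leq3$, adding these gives (\ref{size}).

Now draw $k$ alternatives in sequence, uniformly and without replacement, and let $f=\lfloor2+\sqrt k\rfloor$. Suppose that the menu drawn is not served. By Lemma \ref{cont}, there is a list of $f$ positions, with repetitions allowed, whose entries give $i_0$ and $F$ such that the whole menu lies in $X\cup Y$. Fix such a list and condition on its entries. The menu then lies in $X\cup Y$ with probability at most $(|X\cup Y|/n)^{k-f}$. Hence the probability of failure is at most $k^f\left(\frac23(1+4\eta)\right)^{k-f}$, which implies the first claim.

For the second, call $(i,j)$ reversed if $a_{ij}=2$ and $j$ precedes $i$. Each triple in $V_1\times V_2\times V_3$ contains a reversed pair, so there are at least $n^2/9$ such pairs. With probability at least $\frac19\left(\frac23\right)^{k-2}-o(1)$, the first two draws form a reversed pair and all others lie in the same two parts. The submatrix is then consistent, and the ranking does not serve the menu.
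\end{proof}

\section{Menus with a majority of the alternatives\label{s5}}

Once a third of the alternatives may be deleted, several vectors may be needed. Their number stays bounded if the proportion remaining is bounded away from one half, from above.

\begin{theorem}
\label{majority}If $\frac12<\alpha\leq1$, then $\nu(n,\alpha n)\leq(2\alpha-1)^{-2}$ for every $n$.
\end{theorem}

\begin{proof}
By Theorem \ref{third}, we may assume that $\alpha\leq2/3$. Given $A\in\mathcal{PC}_n$, let $x^0$ be a median vector for $[n]$. Having chosen $x^0,\ldots,x^{l-1}$, let $K_l$ be a smallest menu of size at least $\alpha n$ that none of them serves, and let $x^l$ be a median vector for $K_l$. Since $x^l$ serves $K_l$, the process stops, say after $K_m$. The sizes $|K_l|$ are nondecreasing, so Lemma \ref{split} gives
\begin{equation}
|K_l\cap K_{l'}|\leq\tfrac23|K_l|\leq\tfrac23\sqrt{|K_l||K_{l'}|}\qquad(l<l').\label{inter}
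\end{equation}

From now on, $\Rightarrow$ and $\pi_{ij}$ refer to $x^0$. Write $K_l=S_l\cup T_l$, with $(S_l,T_l)$ a split for $x^0$. By Lemma \ref{split}, both parts have at least $2|K_l|-n\geq(2\alpha-1)n$ elements. The larger has at least $\alpha n/2$, so
\begin{equation}
|S_l||T_l|\geq\tfrac12\alpha(2\alpha-1)n^2.\label{area}
\end{equation}

Let $C_{ij}=\{h:\ i\Rightarrow h\text{ or }h\Rightarrow j\}$. If $(i,j)\in S_l\times T_l$, then $K_l\subseteq C_{ij}$ and
\begin{align*}
|C_{ij}|&\leq\sum_{h=1}^n(\pi_{ih}+\pi_{hj}-\pi_{ih}\pi_{hj})=n-\sum_{h=1}^n\pi_{ih}\pi_{hj}\\
&\leq n-\sum_{h\in S_l}\pi_{ih}-\sum_{h\in T_l}\pi_{hj}.
\end{align*}
Thus the average of $|C_{ij}|$ over $S_l\times T_l$ is at most $n-|K_l|/2\leq(1-\alpha/2)n$.

On the other hand, $C_{ij}$ is large if it contains many of the $K_l$. Let $m_{ij}$ be the number of $l$ with $(i,j)\in S_l\times T_l$, and suppose that $m_{ij}\geq1$. Let $g$ be the sum, over these $l$, of the indicator function of $K_l$ divided by $\sqrt{|K_l|}$. It vanishes outside $C_{ij}$. By the Cauchy--Schwarz inequality and (\ref{inter}),
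\[
m_{ij}^2\alpha n\leq\Big(\sum_hg(h)\Big)^2\leq|C_{ij}|\sum_hg(h)^2\leq|C_{ij}|\Big(m_{ij}+\tfrac23m_{ij}(m_{ij}-1)\Big).
\]
Therefore
\[
|C_{ij}|\geq\frac{3\alpha n}{2}\left(1+\frac{1}{2m_{ij}}\right)^{-1}\geq\frac{3\alpha n}{2}\left(1-\frac{1}{2m_{ij}}\right).
\]

Comparing the two estimates, we see that the average of $1/m_{ij}$ over $S_l\times T_l$ is at least $4(2\alpha-1)/(3\alpha)$. By (\ref{area}),
\[
\sum_{(i,j)\in S_l\times T_l}\frac{1}{m_{ij}}\geq\tfrac23(2\alpha-1)^2n^2.
\]
The sum of the left side over $l$ is the number of pairs with $m_{ij}\geq1$. All such pairs have $i\Rightarrow j$, so there are at most $n^2/2$ of them. Hence $m\leq\frac34(2\alpha-1)^{-2}$. Since $(2\alpha-1)^{-2}\geq9$, we get $m+1\leq(2\alpha-1)^{-2}$.
\end{proof}

\section{Smaller menus: a construction from the columns\label{s6}}

Fix $0<\alpha<1$ and $A\in\mathcal{PC}_n$. Throughout this section, $n$ is sufficiently large in terms of $\alpha$ alone, and
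\[
\gamma=10^{-6}\alpha^6,\qquad\lambda=\frac{\gamma}{4},\qquad\ell=\sqrt{\log n},\qquad\varepsilon=e^{-\ell}.
\]

There are three steps. First, we splice two columns of $A$ to get a digraph that is well connected on a sizable part of any given large set. Second, we adjust the entries so that every vertex is attached to that part. Third, we confine the menus that are still not served to smaller sets, and repeat. The first step plays the role of the selection lemma in the construction of weak $\varepsilon$-nets \cite{ABFK}. The second resembles dependent random choice \cite{FS}.

Choose $p,q\in[n]$ and a subset $W\subseteq[n]$, uniformly and independently, and define
\begin{equation}
y_i=\begin{cases}b_{ip}&\text{if }i\in W,\\ b_{iq}+b_{qp}&\text{if }i\notin W.\end{cases}\label{y}
\end{equation}

\begin{lemma}
\label{two}Let $C\subseteq[n]$ with $|C|\geq\alpha n$. With probability at least $\gamma$, there is $U_0\subseteq C$, with $|U_0|\geq\gamma n$, such that
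\begin{equation}
e_y(S,U_0\setminus S)\geq\lambda|S||U_0\setminus S|\qquad\text{for all }S\subseteq U_0.\label{exp}
\end{equation}
\end{lemma}

\begin{proof}
For $i\in W$ and $j\notin W$, we have $r_{ij}(y)=(b_{ip}-b_{ij})-(b_{qp}-b_{qj})$. Call a tuple $(i,q,i';j,p,j')\in C^6$ \emph{good} if both
\begin{equation}
b_{hp}-b_{hj}\quad\text{and}\quad b_{hj'}-b_{hp}\label{diff}
\end{equation}
are nonincreasing as $h$ runs through $i,q,i'$. Suppose that a good tuple has the $p$ and $q$ used in (\ref{y}), and that $i,i'\in W$ and $j,j'\notin W$. Then $G(y)$ contains the closed walk $i\to j\to i'\to j'\to i$.

Take any $17$ row indices and $3$ column indices $j_1,j_2,j_3$ from $C$, with repetitions allowed. Consider the three functions
\[
b_{hj_2}-b_{hj_1},\qquad b_{hj_3}-b_{hj_2},\qquad b_{hj_1}-b_{hj_3}
\]
of the row index $h$. Sort the rows by the first, and apply Theorem \ref{es} to the second and then to the third. This leaves five, and then three, rows along which the functions treated are monotone. Two of the three functions are monotone in the same direction. Any two have the form (\ref{diff}), with $(j,p,j')$ a cyclic shift of $(j_1,j_2,j_3)$. So at least one of the $17\cdot16\cdot15\cdot3=12240$ choices of three ordered rows and a cyclic shift is good. By choosing the $20$ indices uniformly and independently, we see that at least $|C|^6/12240$ tuples are good.

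At most $4n^5$ tuples have $\{i,i'\}\cap\{j,j'\}\neq\emptyset$. So the number $Z$ of closed walks $(i,j,i',j')\in C^4$ in $G(y)$ has expectation at least
\[
\frac{1}{16n^2}\left(\frac{\alpha^6n^6}{12240}-4n^5\right)\geq2\gamma n^4.
\]
As $Z\leq n^4$, we have $Z\geq\gamma n^4$ with probability at least $\gamma$. Suppose that this occurs.

Start with the partition of $C$ into one part. Whenever a part can be divided into sets $S,T$ with $e_y(S,T)<\lambda|S||T|$, divide it and mark the edges from $S$ to $T$. Each unordered pair is separated at most once, so at most $\lambda n^2/2$ edges are marked. A closed walk that does not lie in one final part uses a marked edge, as is seen at the first division that separates its vertices. At most $4(\lambda n^2/2)n^2=\gamma n^4/2$ of our walks do so. Hence the largest final part $U_0$ satisfies $|U_0|^3n\geq\gamma n^4/2$, and so $|U_0|\geq\gamma n$. Since it cannot be divided, (\ref{exp}) holds.
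\end{proof}

Say that a vector $x$ is \emph{robust on $C$} if there is $U\subseteq C$ with the following properties.
\begin{enumerate}
\item[(R1)] In $G(x)$, every $i\in[n]$ has at least $2\varepsilon n$ out-neighbors and at least $2\varepsilon n$ in-neighbors in $U$.
\item[(R2)] If $X,Y\subseteq U$ are disjoint, $|X|,|Y|\geq\varepsilon n$ and $|U\setminus(X\cup Y)|\leq\varepsilon^2n$, then $e_x(Y,X)\geq\varepsilon^3n^2$.
\end{enumerate}

\begin{lemma}
\label{robust}Let $s=\lceil24\ell/\lambda\rceil$ and $\tau=\gamma^{s+1}/2$. There is a random vector $z$ such that, for each $C\subseteq[n]$ with $|C|\geq\alpha n$, the probability that $z$ is robust on $C$ is at least $\tau$.
\end{lemma}

\begin{proof}
Let $h=\lceil\lambda s/2\rceil$, so that $12\ell\leq h\leq s/2$. Choose $y$ as in (\ref{y}), and then $j_1,\ldots,j_s\in[n]$ uniformly and independently. For each $i\in[n]$, consider the closed interval from the $h$-th smallest to the $h$-th largest of the numbers
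\begin{equation}
y_{j_t}+b_{ij_t},\qquad t=1,\ldots,s.\label{sample}
\end{equation}
Let $z_i$ be the point of this interval nearest to $y_i$. This definition does not involve $C$.

Now fix $C$. For each $y$ for which Lemma \ref{two} provides a set $U_0$, fix one. With probability at least $\gamma^{s+1}$, the set $U_0$ exists and contains all the $j_t$. Condition on this event and on $y$. The $j_t$ are then independent and uniform in $U_0$. It suffices to show that $z$ is robust on $C$ with conditional probability at least $1/2$. We use
\[
U=\{i\in U_0:\ z_i=y_i\}.
\]

Apply (\ref{exp}) to singletons and their complements, and count the loops. We find that each $i\in U_0$ has, in $G(y)$, at least $\lambda|U_0|$ out-neighbors and at least $\lambda|U_0|$ in-neighbors in $U_0$. If at least $h$ of the $j_t$ are of each kind, then $z_i=y_i$. By Theorem \ref{tail}, this fails with probability at most $2e^{-\lambda s/8}\leq2\varepsilon^3$. By Markov's inequality,
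\begin{equation}
|U_0\setminus U|\leq\varepsilon^2n\label{moved}
\end{equation}
except with probability at most $2\varepsilon$.

For $i\in[n]$, let $L_i$ consist of $\lceil3\varepsilon n\rceil$ elements $j\in U_0$ with the smallest values of $y_j+b_{ij}$, with ties broken in a fixed way. The probability that at least $h$ of the $j_t$ lie in $L_i$ is at most
\[
2^s\left(\frac{4\varepsilon}{\gamma}\right)^h\leq2^se^{-\ell h/2}\leq2^sn^{-6}\leq n^{-2}.
\]
If fewer than $h$ lie there, one of the $h$ smallest numbers in (\ref{sample}) comes from $U_0\setminus L_i$. Then $z_i\geq y_j+b_{ij}$ for all $j\in L_i$, and so $i\to j$ in $G(z)$ for all $j\in L_i\cap U$. Given (\ref{moved}), there are at least $2\varepsilon n$ such $j$. The largest values provide in-neighbors in the same way. Thus (\ref{moved}) and (R1) hold, except with probability at most $2\varepsilon+2/n\leq1/2$.

Finally, (\ref{moved}) implies (R2). Let $X,Y$ be as there, and let $D=U_0\setminus(X\cup Y)$, so that $|D|\leq2\varepsilon^2n$. As $G(z)$ and $G(y)$ agree on $U$, (\ref{exp}) gives
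\begin{align*}
e_z(Y,X)&\geq e_y(Y\cup D,X)-|D||X|\geq|X|(\lambda|Y|-|D|)\\
&\geq\varepsilon^2(\lambda-2\varepsilon)n^2\geq\varepsilon^3n^2.
\end{align*}
So $z$ is robust on $C$.
\end{proof}

\begin{lemma}
\label{shrink}Let $f=2+\varepsilon^{-3}$. If $x$ is robust on $C$, there are at most $n^f$ subsets of $C$, each of size at most $|C|-\varepsilon^2n$, such that every menu $K\subseteq C$ not served by $x$ lies in one of them.
\end{lemma}

\begin{proof}
Take $U$ satisfying (R1) and (R2), and let $\eta=\varepsilon^3$. There are at most $n^f$ pairs $(i_0,F)$ with $1\leq|F|\leq1+1/\eta$. For each, form the sets (\ref{XY}) and let $D=U\setminus(X\cup Y)$. By Lemma \ref{cont}, every menu $K\subseteq C$ not served by $x$ lies in one of the sets $C\setminus D$. So it suffices to show that $|D|>\varepsilon^2n$ in each case.

The set $X$ contains no out-neighbor of an element of $F$, and $Y$ contains no in-neighbor of $i_0$. By (R1), both $U\setminus X$ and $U\setminus Y$ have at least $2\varepsilon n$ elements. If $|D|\leq\varepsilon^2n$, it follows that $|Y\setminus X|,|X\setminus Y|\geq\varepsilon n$. Then (R2), applied to $X\setminus Y$ and $Y$, gives $e_x(Y,X)\geq\varepsilon^3n^2$. But the definition of $Y$ gives $e_x(Y,X)<\varepsilon^3n|Y|$, a contradiction.
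\end{proof}

\begin{theorem}
\label{upper}For each $0<\alpha<1$, there is $c_2>0$ such that $\nu(n,\alpha n)\leq\exp(c_2\sqrt{\log n})$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
We choose vectors in rounds $t=0,1,\ldots$. Before round $t$ we have a family $\mathcal{C}_t$ of at most $n^{ft}$ sets, with sizes between $\alpha n$ and $n-t\varepsilon^2n$. Every menu of size at least $\alpha n$ that is not yet served lies in a member of $\mathcal{C}_t$. We begin with $\mathcal{C}_0=\{[n]\}$.

In round $t$, take $\lceil(1+ft\log n)/\tau\rceil$ independent copies of the vector $z$ of Lemma \ref{robust}. The probability that some $C\in\mathcal{C}_t$ has no copy robust on it is at most $n^{ft}e^{-1-ft\log n}<1$. Fix an outcome in which each $C$ has one, and add these copies to our list. Apply Lemma \ref{shrink} to each $C$ and one vector robust on it. The resulting sets of size at least $\alpha n$ form a family $\mathcal{C}_{t+1}$ with the required properties.

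The family $\mathcal{C}_t$ is empty once $t\geq\varepsilon^{-2}$, and then all menus of size at least $\alpha n$ are served. The number of vectors used is $O(\varepsilon^{-7}\tau^{-1}\log n)$. Both $\log(1/\varepsilon)$ and $\log(1/\tau)$ are at most a multiple of $\sqrt{\log n}$ depending only on $\alpha$, which gives the claim.
\end{proof}

\section{Smaller menus: matrices that need many rankings\label{s7}}

We now show that the bound in Theorem \ref{upper} is nearly attained for every $\alpha<1/2$, even by rankings. We adapt the sphere construction of Bollob\'as and Erd\H{o}s \cite{BE}, with parameters similar to those in \cite{FLZ}. Complex spheres were used for related constructions in \cite{LRSS}. Here the complex structure serves to orient nearly antipodal pairs of points.

Let $m\geq2$ be an integer, let $0<\theta<1/10$, and let $d$ be the least even integer greater than $32\theta^{-2}\log(4m)$. Let $\Sigma$ be the unit sphere of $\mathbb{R}^d=\mathbb{C}^{d/2}$, with the real inner product $\langle\cdot,\cdot\rangle$. Take a maximal set $V\subset\Sigma$ whose points are at mutual distance greater than $\theta/4$. Every point of $\Sigma$ is within $\theta/4$ of $V$, and comparing volumes of balls gives $|V|\leq(9/\theta)^d$.

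Fix $\zeta\in\mathbb{C}$ with $|\zeta|=1$ and $|\zeta+1|=2\theta$. For $p,q\in V$, write
\[
p\succ q\quad\text{if}\quad\|q-\zeta p\|\leq\theta.
\]

\begin{lemma}
\label{sphere}The relation $\succ$ has the following properties.
\begin{enumerate}
\item[(a)] If $p\succ q$, then $\|p+q\|\leq3\theta$ and $q\not\succ p$.
\item[(b)] If $p\succ q$ and $p\succ q'$, then $q\not\succ q'$.
\item[(c)] Given $m$ linear orders on $V$, there are $p,q_1,\ldots,q_m\in V$ such that, for each $l$, we have $p\succ q_l$ and $q_l$ precedes $p$ in the $l$-th order.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|p+q\|\leq\|q-\zeta p\|+|\zeta+1|\leq3\theta$. If also $q\succ p$, then $|\zeta^2-1|=\|\zeta^2p-p\|\leq2\theta$. But $|\zeta^2-1|=2\theta|\zeta-1|\geq2\theta(2-2\theta)>2\theta$.

(b) Here $\|q+q'\|\geq2-2\theta>3\theta$, so (a) applies.

(c) Let $\varphi:\Sigma\to V$ send each point to a nearest point of $V$, with ties broken by a fixed order. For $H\subseteq V$, let $\mu(H)$ be the measure of $\varphi^{-1}(H)$. We claim that, if $\mu(H),\mu(H')\geq1/(2m)$, then $p\succ q$ for some $p\in H$ and $q\in H'$.

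Otherwise, $E=\zeta\varphi^{-1}(H)$ and $E'=\varphi^{-1}(H')$ are at distance at least $\theta/2$. The points at least as close to $E$ as to $E'$ are then at distance at least $\theta/4$ from $E'$. The same holds with $E$ and $E'$ interchanged, and one of these two sets of points has measure at least $1/2$. By Theorem \ref{levy}, $E$ or $E'$ has measure at most $2e^{-d\theta^2/32}<1/(2m)$. This proves the claim.

Let $I_l$ be the set of $p\in V$ that precede, in the $l$-th order, every $q$ with $p\succ q$. Suppose that $\mu(I_l)\geq1/m$, and take a $\mu$-median $p_0$ of $I_l$ in this order. Let $H'$ be the part of $I_l$ up to $p_0$, and $H$ the part from $p_0$ on, both including $p_0$. The claim gives $p\in H$ and $q\in H'$ with $p\succ q$. By (a), $p\neq q$, so $q$ precedes $p$, contrary to $p\in I_l$. Thus $\mu(I_l)<1/m$ for all $l$, and some $p\in V$ lies in no $I_l$. This is (c).
\end{proof}

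\begin{theorem}
\label{lower}For each $0<\alpha<\frac12$, there is $c_1>0$ such that, for all sufficiently large $n$,
\[
\rho(n,\alpha n)\geq\exp\left(c_1\sqrt{\frac{\log n}{\log\log n}}\right).
\]
This many rankings are needed even for a matrix with entries in $\{\frac14,\frac12,1,2,4\}$, and even if only menus with a consistent submatrix have to be served.
\end{theorem}

\begin{proof}
Put
\[
\delta=\frac{1-2\alpha}{8},\qquad m=\left\lfloor\exp\left(c_1\sqrt{\frac{\log n}{\log\log n}}\right)\right\rfloor,\qquad\theta=\frac{\delta}{\sqrt{18\log(2m/\delta)}},
\]
and construct $V$ as above. Then
\[
\log|V|\leq d\log(9/\theta)=O\big((\log m)^2\log\log m\big),
\]
with a constant depending only on $\alpha$. So we may choose $c_1$ such that $|V|\leq\sqrt n$ for large $n$. The alternatives will be the points of $V$ and the elements of a further set $B$, with $|B|=n-|V|\geq(1-\delta)n$.

Let $g$ be a standard Gaussian vector in $\mathbb{R}^d$. For $p\in V$, we have $\Pr(\langle p,g\rangle>\delta)\geq\frac12-\delta=\alpha+3\delta$. If $p\succ q$, then Lemma \ref{sphere}(a) gives
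\[
\Pr(\langle p+q,g\rangle\geq\delta)\leq e^{-\delta^2/(18\theta^2)}=\frac{\delta}{2m}.
\]
Take independent copies $g_j$, $j\in B$. There are at most $2n$ events just listed. By Theorem \ref{tail}, the frequency of each differs from its probability by less than $\delta/(2m)$, except with probability at most $2\exp(-\delta^2|B|/(2m^2))$. As $m=n^{o(1)}$, we may fix the $g_j$ so that
\begin{align}
|\{j\in B:\langle p,g_j\rangle>\delta\}|&\geq(\alpha+2\delta)|B|&&\text{for all }p\in V,\label{g1}\\
|\{j\in B:\langle p+q,g_j\rangle\geq\delta\}|&\leq\delta|B|/m&&\text{whenever }p\succ q.\label{g2}
\end{align}

Define $A\in\mathcal{PC}_n$ as follows. All entries of $A[B]$ are $1$. For $p,q\in V$ and $j\in B$, let
\[
a_{pq}=\begin{cases}4&\text{if }p\succ q,\\ \frac14&\text{if }q\succ p,\\ 1&\text{otherwise,}\end{cases}\qquad
a_{pj}=\frac{1}{a_{jp}}=\begin{cases}2&\text{if }\langle p,g_j\rangle>0,\\ \frac12&\text{otherwise.}\end{cases}
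\]
This is well defined by Lemma \ref{sphere}(a).

Given $m$ rankings, restrict them to $V$ and take $p,q_1,\ldots,q_m$ from Lemma \ref{sphere}(c). Let $Q=\{q_1,\ldots,q_m\}$ and
\[
B'=\{j\in B:\ \langle p,g_j\rangle>\delta\text{ and }\langle p+q,g_j\rangle<\delta\text{ for all }q\in Q\}.
\]
By (\ref{g1}) and (\ref{g2}), $|B'|\geq(\alpha+\delta)(1-\delta)n\geq\alpha n$. For $j\in B'$ and $q\in Q$, we have $\langle p,g_j\rangle>0>\langle q,g_j\rangle$, so that $a_{pj}=a_{jq}=2$. Also, $a_{pq}=4$, and all entries of $A[Q]$ are $1$ by Lemma \ref{sphere}(b).

Hence, for $K=\{p\}\cup B'\cup Q$, the matrix $A[K]$ is consistent. Up to scale, its only efficient vector gives weight $4$ to $p$, weight $2$ to each element of $B'$ and weight $1$ to each element of $Q$. The $l$-th ranking puts $q_l$ before $p$, so it does not serve $K$. Therefore at least $m+1$ rankings are needed.
\end{proof}

Theorems \ref{upper} and \ref{lower} together give the following.

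\begin{corollary}
For fixed $0<\alpha<\frac12$, both $\nu(n,\alpha n)$ and $\rho(n,\alpha n)$ are $\exp\left((\log n)^{1/2+o(1)}\right)$ as $n\to\infty$.
\end{corollary}

\section{Conclusions\label{s8}}

Efficiency never requires old weights to change when an alternative is added \cite{FJ1}. We have shown that, if the weights are chosen by logarithmic least absolute values, it does not require them to change when fewer than a third of the alternatives are deleted. This holds however inconsistent the matrix is. For no method that is exact on consistent matrices can a single ranking be guaranteed beyond that point. The Perron vector and the geometric means of columns may lose efficiency at the first deletion.

If a proportion $\alpha$ of the alternatives is sure to remain, there are three regimes. One vector suffices for $\alpha>2/3$. A bounded number suffices for $1/2<\alpha\leq2/3$. For $0<\alpha<1/2$, the worst-case number is $\exp((\log n)^{1/2+o(1)})$. The first two statements hold for every $n$, while the third is asymptotic, and we have not tried to optimize its constants.

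Two questions remain. We do not know whether $\nu(n,n/2)$ is bounded, although Theorem \ref{upper} applies to it. Also, the exponents in Theorems \ref{upper} and \ref{lower} differ by a factor of order $\sqrt{\log\log n}$. A gap of the same form arises from the analogous pair of techniques in Ramsey--Tur\'an theory (see \cite{FLZ}).

\end{document}
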